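# Faster rates for excess mass estimates of density contour clusters over Hölder and tiled classes

Claude

*Autonomous unpublished manuscript*

The excess mass estimator of the cluster $\{f\ge\lambda\}$ maximizes the empirical measure minus $\lambda$ times Lebesgue measure over a class of sets. For a class with entropy exponent $r$ and a bounded density with margin exponent $\gamma$ whose clusters lie in the class, Polonik (1995) obtained the rate $n^{-\gamma/(2+(1+r)\gamma)}$ if $r<1$, but only $n^{-\gamma/((1+r)(1+\gamma))}$ if $r>1$. We improve the second rate by a power of $n$ for two families of classes, without changing the estimator. For sets bounded by the graph of a $\beta$-Hölder function, $\beta<1$, no further assumption on $f$ is needed. In the plane the first rate then holds for every $r=1/\beta>1$, and it is minimax. In dimension $d\ge3$ we obtain $n^{-\gamma/((1+r)(\beta+\gamma))}$, and the minimax rate if the Hölder condition refers to the dyadic distance. For tiled classes with $r>1$, which include wavelet Hölder balls, the first rate holds if $|f-\lambda|$ also satisfies a matching upper bound near the boundary. All upper bounds are uniform in the level.

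*Subject classifications.* Primary 62G20; secondary 62G05, 62H30

*Key words and phrases.* Excess mass, density contour cluster, non-Donsker class, margin condition, minimax rate, Poisson process

## 1. Introduction

Let $X_1,X_2,\dots$ be i.i.d. with distribution $F$ on $\mathbf R^d$ and Lebesgue density $f$, and let $F_n$ be the empirical measure of the first $n$ observations. The excess mass approach of Hartigan (1987) and Müller and Sawitzki (1991) estimates the *density contour cluster* $\Gamma(\lambda)=\{f\ge\lambda\}$ by an *empirical generalized $\lambda$-cluster* $\Gamma_{n,\mathbb C}(\lambda)$. This is a maximizer of
$$H_{n,\lambda}=F_n-\lambda\,\mathrm{Leb}$$
over a class $\mathbb C$ of sets. The error is measured by $d_F(C,C')=F(C\,\Delta\,C')$.

Suppose that $f$ is bounded, that $\Gamma(\lambda)\in\mathbb C$ for $\lambda\in\Lambda$, and that for some $\gamma>0$
$$\sup_{\lambda\in\Lambda}F\{|f-\lambda|<\eta\}\le A_1\eta^\gamma\qquad\text{for all }\eta>0.\tag{1.1}$$
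If the metric entropy with inclusion of $\mathbb C$ is $O(\varepsilon^{-r})$, $r\neq1$, then Theorem 3.7 of Polonik (1995) bounds $\sup_{\lambda\in\Lambda}d_F(\Gamma(\lambda),\Gamma_{n,\mathbb C}(\lambda))$ by a multiple of
$$\delta_n(\kappa)=n^{-\gamma/(\kappa+(1+r)\gamma)},\tag{1.2}$$
where $\kappa=2$ if $r<1$ and $\kappa=1+r$ if $r>1$. The minimax lower bound for Hölder boundaries has $\kappa=2$ for every $r$. So there is a polynomial gap as soon as $r>1$.

We close or narrow this gap, for the same estimator, for the following classes of sets described by a boundary function. In the first three rows $r=(d-1)/\beta$.

| Boundary functions | Assumptions on $f$ | $\kappa$, in place of $1+r$ |
|---|---|---|
| $\beta$-Hölder, $\beta<1$, $d=2$ | those above | $2$ |
| $\beta$-Hölder, $\beta<1$, $d\ge3$ | those above | $\beta(1+r)$ |
| $\beta$-Hölder for the dyadic distance, $\beta<d-1$ | those above | $2$ |
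| tiled class (Section 2), $r>1$ | those above and (3.2) | $2$ |

Every class of boundary functions with sup-norm entropy exponent $r>1$, whose values stay away from the ends of the permitted range, is contained in a tiled class with the same exponent. Under (3.2) one can therefore reach $\kappa=2$ by making the class *larger*.

The idea is as follows. For $r>1$ a set can gain excess mass of order up to $n^{-1/(1+r)}$ by bending its boundary around individual observations. The usual argument charges this whole amount to the estimation error. But if almost the same gain is available next to the true boundary, then most of it cancels. We show that it is available.

No improvement is claimed for arbitrary classes, or for the class of convex sets itself. We do not know whether the exponent in the second row of the table is sharp.

Section 2 studies the gain from pure noise. Section 3 contains the rates of convergence (Theorems 3.2 and 3.3) and a lower bound. All proofs are collected in Section 4.

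Some comments on earlier work are in order. Birgé and Massart (1993) showed that minimum contrast estimators can be suboptimal when the entropy integral diverges. Optimal rates for level sets have been obtained with other estimators, for example by Tsybakov (1997) with local polynomial boundaries and by Rigollet and Vert (2009) with plug-in rules. See Mammen and Tsybakov (1999) for the parallel classification problem. Han (2021) proved that global empirical risk minimizers over classes of sets are optimal for $r>1$ when the margin is bounded away from zero. This corresponds to $\gamma=\infty$, where $\kappa$ drops out of (1.2). Berthet and Einmahl (2022) found limit distributions for excess mass estimators under Donsker conditions. For finite $\gamma$ and the classes treated here, we know of no earlier bound for the excess mass estimator that improves on Polonik's.

Two ideas used below come from other settings. In least squares over convex classes, the error is governed by the increments of an expected supremum (Chatterjee (2014)), and suboptimality is due to bias (Kur, Putterman and Rakhlin (2023)). Encoding a family of surfaces as the level sets of one function, in order to find nearly flat optimal surfaces, is known from periodic media (Chambolle and Thouroude (2009); see also Caffarelli and de la Llave (2001)).

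## 2. The spurious excess mass over a class

Let $m=d-1\ge1$. Let $Q\subset\mathbf R^d$ be a set which can be identified, up to a null set, with $S\times[0,1]$ in such a way that $\mathrm{Leb}=\mu\otimes dy$. Here $(S,\mu)$ is a standard Borel probability space. For $g:S\to[0,1]$ put
$$C_g=\{(x,y)\in Q:\ y\le g(x)\}.$$
If $Q$ is the unit cube, the sets $C_g$ are boundary fragments. If $Q$ is the centred ball of volume one and radius $R_0$, we can take $x=z/|z|$ and $y=(|z|/R_0)^d$ for $z\in Q$. Then the sets $C_g$ are star-shaped.

A *class* is a nonempty set of bounded measurable functions on $S$ which is compact for the supremum norm $\|\cdot\|$. Diameters and nets refer to this norm. A class has *entropy exponent* $r$ if, for some $A\geq 1$ and all $0<a\le1$,
$$\text{it is a union of at most }\exp(Aa^{-r})\text{ classes of diameter at most }a.\tag{2.1}$$
For bounded $f$ this implies Polonik's entropy condition for the sets $C_g$, with the same $r$. Throughout we assume $r>1$ and write
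$$\alpha_n=n^{-1/(1+r)},\qquad \psi(a)=(a^{1-r}/n)^{1/2}.$$
Then $\psi$ is decreasing, $\psi(\alpha_n)=\alpha_n$, and $a^{-r}/n\le\psi(a)$ for $a\ge\alpha_n$.

Fix $M<\infty$ and let $0<\lambda\le M$. The letter $K$ denotes constants which depend only on $M$ and on the constants in the stated assumptions. Their value may change from line to line.

Let $\Pi$ be a Poisson process on $S\times\mathbf R$ with intensity $n\lambda\,\mathrm{Leb}$, and put
$$\nu=\Pi/n-\lambda\,\mathrm{Leb},\qquad W(g)=\int\big(1\{y\le g(x)\}-1\{y\le0\}\big)\,d\nu(x,y).$$

**Definition:** *The spurious excess mass over a class $\mathcal H$ is*
$$U(\mathcal H)=\mathrm E\sup_{g\in\mathcal H}W(g).$$
*For $g\in\mathcal H$ let $\mathcal H(g,\varepsilon)=\{h\in\mathcal H:\|h-g\|\le\varepsilon\}$. The deficit of $\mathcal H$ at $g$ is*
$$D_\lambda(\mathcal H,g,\varepsilon)=U(\mathcal H)-U(\mathcal H(g,\varepsilon)).$$

The supremum is attained, because $W$ is upper semicontinuous. It is measurable, being the limit of the maxima of $W(h+1/k)$ over $h$ in finite $1/k$-nets of $\mathcal H$. A class with one element has $U=0$.

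**Lemma 2.1:** *(i) If $w$ is bounded and measurable and $\tau:S\to S$ preserves $\mu$, then $U(\{g\circ\tau+w:g\in\mathcal H\})=U(\mathcal H)$.*

*(ii) If $\mathcal H'$ is a finite $a$-net of $\mathcal H$, then $U(\mathcal H)\le U(\mathcal H')+2Ma$.*

*(iii) If $\mathcal H=\mathcal H_1\cup\dots\cup\mathcal H_k$ has diameter at most $a$, then*
$$U(\mathcal H)\le\max_iU(\mathcal H_i)+K\Big(\sqrt{a\log(2k)/n}+\log(2k)/n\Big).$$

<u>*Hölder classes:*</u>

**Definition:** *A Hölder class of index $s>1$ is a class*
$$\mathcal G=\{g:S\to[0,1]:\ |g(x)-g(x')|\le\varrho(x,x')\text{ for all }x,x'\}$$
*which satisfies (2.1) and the following two conditions.*

**(H1)** *$\varrho^s$ is a metric which generates the measurable sets of $S$.*

**(H2)** *There is a jointly measurable random map $\tau:S\to S$, with $\mu$-preserving realizations, such that $\tau x$ has law $\mu$ for every $x$ and, for some constant $B$,*
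$$P\big(\varrho(\tau x,\tau x')>\varrho(x,x')\big)\le B\,\varrho(x,x')^s\qquad\text{for all }x,x'.$$

**Examples:** In all three examples $L>0$ is arbitrary and $r=m/\beta$.

(a) Let $S=[0,1]^m$ and $\varrho(x,x')=L|x-x'|^\beta$ with $\beta<1$. Condition (2.1) is classical (Kolmogorov and Tikhomirov (1961)), and (H1) holds with $s=1/\beta$. Let $\tau$ be a uniform shift modulo one. Then $\tau x-\tau x'=x-x'$ except with probability at most $\sum_i|x_i-x_i'|$. This gives (H2).

(b) Let $S$ be the unit sphere, with the same $\varrho$ and $s$. Finitely many charts reduce (2.1) to (a). A uniform rotation gives (H2) with $B=0$.

(c) Let $S=[0,1)^m$ and $\beta<m$. For $x\ne x'$ put $\varrho(x,x')=L2^{-j\beta}$, where $2^{-j}$ is the side of the smallest dyadic cube containing both points. This is an ultrametric, so (H1) holds for *every* $s$. Adding independent fair bits modulo two to the binary digits of $x$ gives (H2) with $B=0$.

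To check (2.1), choose $j$ with $L2^{-j\beta}\asymp a$. Round the infimum of $g$ on each dyadic cube of generation $i\le j$ to a multiple of $a$. Given the rounded value on its parent, there are at most $K2^{(j-i)\beta}$ possibilities for each cube. The entropy is therefore at most $K\sum_{i\le j}2^{im}(1+j-i)\le K2^{jm}$. This class contains the ordinary Hölder ball of order $\beta\le1$ with constant $Lm^{-\beta/2}$.

Given a Hölder class $\mathcal G$, let $\mathcal L$ be the class defined in the same way with range $[-1,2]$. The next result is the main step of the paper. It holds at every $g\in\mathcal G$, including those for which the Hölder condition is tight.

**Proposition 2.2:** *Let $\mathcal G$ be a Hölder class of index $s\ne(1+r)/2$. There is a constant $K$ such that for all $g\in\mathcal G$ and $K\alpha_n\le\varepsilon\le1/K$,*
$$D_\lambda(\mathcal L,g,\varepsilon)\le K\big(\psi(\varepsilon)+\alpha_n^s\,\varepsilon^{1-s}\big).$$

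<u>*Tiled classes:*</u>

**Definition:** *A class $\mathcal G$ of functions with values in $[0,1]$ is tiled with exponent $r$ if there are a constant $A\ge1$ and classes $\mathcal T_0=\mathcal G,\mathcal T_1,\mathcal T_2,\dots$ with the following property. Each $\mathcal T_k$ has diameter at most $A2^{-k}$ and is a union of at most $\exp(A2^{kr})$ translates $w+\mathcal T_{k+1}$, where the $w$ are bounded measurable functions.*

A tiled class satisfies (2.1), with a different constant.

**Example:** (d) Let $\beta<m$. For each $j\ge0$ let $(e_{ji})_i$ be a family of at most $K2^{jm}$ measurable functions with $\sum_i|e_{ji}|\le K$. Put
$$\mathcal G=\Big\{\tfrac12+\sum_{j,i}c_{ji}2^{-j\beta}e_{ji}:\ |c_{ji}|\le L\Big\},$$
with $L$ so small that the values lie in $[0,1]$. For a sufficiently regular wavelet basis of the cube this is the usual wavelet Hölder ball of order $\beta$.

Define $\mathcal T_k$ by the constraints $|c_{ji}|\le L2^{-\lceil2(k-j\beta)_+\rceil}$. Its diameter is at most $K\sum_j2^{-j\beta-2(k-j\beta)_+}\le K2^{-k}$. Passing to $\mathcal T_{k+1}$ cuts each of at most $K2^{km/\beta}$ coefficient intervals into at most four equal parts. Hence $\mathcal G$ is tiled with $r=m/\beta$.

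**Proposition 2.3:** *(a) If $\mathcal G$ is tiled, then $D_\lambda(\mathcal G,g,\varepsilon)\le K\psi(\varepsilon)$ for all $g\in\mathcal G$ and $\alpha_n\le\varepsilon\le1$.*

*(b) Every class which satisfies (2.1) and has values in $[c,1-c]$, $c>0$, is contained in a tiled class with the same exponent $r$.*

## 3. The empirical generalized λ-clusters over Hölder and tiled classes

**General assumptions:**

**(A1)** *$\mathbb C=\{C_g:g\in\mathcal G\}$, where $\mathcal G$ is a class with values in $[0,1]$ and entropy exponent $r>1$.*

**(A2)** *$f\le M$ and $\Lambda\subset(0,M]$.*

**(A3)** *For each $\lambda\in\Lambda$ there is a function $g_\lambda\in\mathcal G$ such that $\Gamma(\lambda)=C_{g_\lambda}$ up to a Lebesgue null set.*

Maximizers of $H_{n,\lambda}$ exist by compactness. The results hold for every choice of maximizer, and $P^*$ denotes outer probability.

The following inequality takes the place of Proposition 3.4 of Polonik (1995). A deficit appears where that result has an increment of $F_n-F$.

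**Proposition 3.1:** *Let $n\ge2$ and $0<\varepsilon\le1/2$. Define $\bar D$ in one of the following two ways:*

*(a) if $\mathcal G$ is a Hölder class,* $\displaystyle\ \bar D=\sup_{\lambda\in\Lambda}D_\lambda(\mathcal L,g_\lambda,\varepsilon)$;

*(b) for any $\mathcal G$,* $\displaystyle\ \bar D=\sup_{\lambda\in\Lambda}\Big[D_\lambda(\mathcal G,g_\lambda,\varepsilon)+\int_{Q\cap\{|y-g_\lambda(x)|\le\varepsilon\}}|f-\lambda|\Big]$.

*Then, outside a set of outer probability at most $K/n$, we have for all $\lambda\in\Lambda$ and $\eta\ge1/n$ that*
$$d_F(\Gamma(\lambda),\Gamma_{n,\mathbb C}(\lambda))\le F\{|f-\lambda|<2\eta\}+6M\varepsilon+\frac K\eta\Big(\bar D+\frac{\varepsilon^{-r}}n+\sqrt{\frac{\log n}n}\Big).\tag{3.1}$$

<u>*Rates of convergence:*</u>

**Theorem 3.2:** *Let $\mathcal G$ be a Hölder class of index $s\ne(1+r)/2$, and assume (A1)–(A3) and (1.1). Put*
$$\kappa=\max\{2,\ (1+r)/s\}.$$
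*Then there is a constant $K$, depending only on $\mathcal G$, $M$, $A_1$ and $\gamma$, such that for all $n$*
$$P^*\Big(\sup_{\lambda\in\Lambda}d_F(\Gamma(\lambda),\Gamma_{n,\mathbb C}(\lambda))>K\,n^{-\gamma/(\kappa+(1+r)\gamma)}\Big)\le K/n.$$

Since $r>1$ and $s>1$, we always have $\kappa<1+r$.

**Examples:** In Examples (a) and (b) we have $(1+r)/s=d-1+\beta\neq2$. Thus $\kappa=2$ in the plane, and $\kappa=d-1+\beta$ for $d\ge3$. In Example (c) we may take $s$ large, so that $\kappa=2$ in every dimension.

For instance, let $\gamma=1$. For $d=2$ and $\beta=1/3$, Polonik's rate $n^{-1/8}$ becomes $n^{-1/6}$. For $d=3$ and $\beta=1/2$, the rate $n^{-1/10}$ becomes $n^{-2/15}$ over the ordinary Hölder class and $n^{-1/7}$ over the dyadic one.

**Theorem 3.3:** *Let $\mathcal G$ be tiled with exponent $r>1$, and assume (A1)–(A3) and (1.1). Suppose in addition that*
$$\sup_{\lambda\in\Lambda}\int_{Q\cap\{|y-g_\lambda(x)|\le\varepsilon\}}|f-\lambda|\le A_2\,\varepsilon^{1+1/\gamma}\qquad\text{for }0<\varepsilon\le1.\tag{3.2}$$
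*Then the conclusion of Theorem 3.2 holds with $\kappa=2$, and with $K$ depending also on $A_2$.*

Condition (3.2) holds if $|f-\lambda|\le K|y-g_\lambda(x)|^{1/\gamma}$. This is the upper half of the regularity condition used by Tsybakov (1997).

**Examples:** Theorem 3.3 applies to the wavelet balls (d) for all $d\ge2$ and all $\beta<d-1$.

For a second application let $d\ge4$ and let $Q$ be a ball. Consider the convex bodies lying between two fixed smaller balls of positive radius, concentric with $Q$. Their boundary functions depend on the body in a Lipschitz way with respect to the Hausdorff distance. By Bronshtein (1976) they therefore satisfy (2.1) with $r=(d-1)/2$. Let $\mathcal G$ be the tiled class given by Proposition 2.3(b). It depends neither on $n$ nor on $\gamma$.

Suppose that $f$ is Lipschitz, that its clusters at the levels in $\Lambda$ are such convex bodies, and that (1.1) holds with $\gamma=1$. Then (3.2) holds, and the excess mass estimator over $\mathcal G$ has rate $n^{-2/(d+5)}$. Polonik's theorem gives $n^{-1/(d+1)}$, both for $\mathcal G$ and for the convex bodies themselves. The estimator over $\mathcal G$ need not be convex.

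<u>*Optimality:*</u>

The following lower bound is of a standard type (cf. Tsybakov (1997)). We include it so that it matches our assumptions exactly.

**Proposition 3.4:** *Let $Q$ be the unit cube and $r=m/\beta$. Suppose that $\mathcal G$ contains all smooth functions in some $C^\beta$-ball around the constant $1/2$. Let $\mathcal F$ consist of the densities bounded by $3/2$ which satisfy (A3), (1.1) and (3.2) for $\Lambda=\{1\}$, where $A_1$ and $A_2$ are large enough depending on $\gamma$. Then, for some $c>0$ and all large $n$,*
$$\inf_{\hat\Gamma}\ \sup_{f\in\mathcal F}\ \mathrm E\,d_F(\Gamma(1),\hat\Gamma)\ge c\,\delta_n(2),$$
*where the infimum is over all estimators.*

Since $d_F\le1$, our upper bounds also hold in outer expectation. The excess mass estimator therefore attains the minimax rate in Example (a) with $d=2$, in Example (c), and, under (3.2), over the wavelet balls of Example (d). It does so without knowledge of $\gamma$.

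## 4. Proofs

We use the following consequence of Proposition 3.1 of Wu (2000). Let $Z$ be an integrable function of a Poisson process. Suppose that adding a point changes $Z$ by at most one, and does not change it if the point lies outside a fixed set of intensity measure at most $v$. Then
$$P(|Z-\mathrm EZ|>t)\le2\exp\big(-t^2/(2v+2t)\big),\qquad t>0.\tag{4.1}$$

**Proofs of Section 2:**

**Proof of Lemma 2.1:** (i) The map $(x,y)\mapsto(\tau x,y-w(x))$ preserves Leb, and hence the law of $\Pi$. So the process $g\mapsto W(g\circ\tau+w)-W(w)$ has the same law as $W$. Moreover $\mathrm EW(w)=0$.

(ii) If $\|g-h\|\le a$, then $W(h+a)-W(g)=\nu\{g<y\le h+a\}\ge-2Ma$. Now apply (i).

(iii) Fix $g^*\in\mathcal H$ and let $Z_i=n\sup_{g\in\mathcal H_i}(W(g)-W(g^*))$. Then $\mathrm EZ_i=nU(\mathcal H_i)$ and $\mathrm E\max_iZ_i=nU(\mathcal H)$. Each $Z_i$ depends only on the points in $\{|y-g^*(x)|\le a\}$, so (4.1) holds with $v=2aMn$. A union bound and integration of the tail give
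$$\mathrm E\max_i(Z_i-\mathrm EZ_i)\le K\big(\sqrt{v\log(2k)}+\log(2k)\big).$$
❑

The proof of Proposition 2.2 needs three lemmas. The first finds a narrow subclass of $\mathcal L$, at an unknown position, which carries almost all of the spurious excess mass. The second removes the dependence on that position by averaging. The third turns such averages back into elements of $\mathcal L$.

**Lemma 4.1:** *For $\alpha_n\le a\le1$ there is a finite class $\mathcal H\subset\mathcal L$ of diameter at most $a$ such that $U(\mathcal H)\ge U(\mathcal L)-K\psi(a)$. Furthermore, $U(\mathcal L)\le K\alpha_n$.*

**Proof:** The map $g\mapsto(g+1)/3$ sends $\mathcal L$ into $\mathcal G$, so $\mathcal L$ has entropy exponent $r$. Choose $j_0$ with $3\le2^{j_0}a<6$. We start from $\mathcal L$ and proceed through $j=j_0,\dots,1$.

At step $j$ the current class has diameter at most $2^ja$. Write it as a union of at most $\exp(K(2^ja)^{-r})$ classes of diameter at most $2^{j-1}a$, and keep one with the largest value of $U$. By Lemma 2.1(iii) this lowers $U$ by at most $K\psi(2^ja)$. Since $r>1$, the losses sum to at most $K\psi(a)$. Replacing the last class by a finite $\psi(a)$-net inside it proves the first assertion, by Lemma 2.1(ii).

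For $a=\alpha_n$, any single element is an $\alpha_n$-net of $\mathcal H$. Hence $U(\mathcal H)\le2M\alpha_n$, and the second assertion follows. ❑

Call a jointly measurable random function $\phi$ on $S\times\mathbf R$ a *height function* if it is nondecreasing and left-continuous in $y$, and $|\phi(x,y)-y|$ is bounded by a nonrandom constant. Put
$$V_T(\phi)=\mathrm E\int_{S\times(0,T]}(y-\phi(x,y))\,d\nu(x,y).$$
The functional $V_T$ respects convex combinations. It is unchanged if a bounded nonrandom function of $x$ is added to $\phi$.

Let $k(x,y,t)$ be a jointly measurable random function with $|k|\le1$ which vanishes for $|y-t|>c$, where $c$ is a constant. Then, for fixed $n$ and $T\to\infty$,
$$\mathrm E\int_{S\times(0,T]}\int_{\mathbf R}k\,dt\,d\nu=\mathrm E\int_0^T\int_{S\times\mathbf R}k\,d\nu\,dt+O(1).\tag{4.2}$$
Indeed, on the support of $k$ the two domains of integration differ only where $y$ is within $c$ of $0$ or $T$, and $\mathrm E|\nu|\le2M\,\mathrm{Leb}$. The error is bounded in terms of $c$ and $M$ alone.

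**Lemma 4.2:** *Let $\mathcal H\subset\mathcal L$ be finite, with diameter at most $a$. There is a height function $\phi$ such that*

*(i) $|\phi(x,y)-y|\le a$;*

*(ii) $\phi(x',y+u)-\phi(x,y)\ge-3Bu^s$ whenever $u=\varrho(x,x')$;*

*(iii) $V_T(\phi)/T\to U(\mathcal H)$ as $T\to\infty$.*

**Proof:** Take $\tau$ from (H2), independent of $\Pi$. Let $\mathrm E_\tau$ denote integration over $\tau$ only. For $t\in\mathbf R$ let $g_{\tau,t}$ be the first element of $\mathcal H$, in a fixed ordering, which maximizes $W(g\circ\tau+t)$. Fix $g^*\in\mathcal H$ and define
$$\chi_\tau(x,y)=\int_{\mathbf R}\big(1\{t+g_{\tau,t}(\tau x)<y\}-1\{t<0\}\big)\,dt,\qquad\phi=\mathrm E_\tau\chi_\tau+\int g^*d\mu .$$
Since $\int(1\{t<c\}-1\{t<0\})\,dt=c$, we have
$$y-\max_{g\in\mathcal H}g(\tau x)\le\chi_\tau(x,y)\le y-\min_{g\in\mathcal H}g(\tau x).\tag{4.3}$$
Hence $|\chi_\tau(x,y)-y+g^*(\tau x)|\le a$. As $\tau x$ has law $\mu$, this gives (i). Monotonicity in $y$ is clear, and left-continuity follows by dominated convergence.

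Let $u=\varrho(x,x')$. If $\varrho(\tau x,\tau x')\le u$, then for every $g\in\mathcal L$ the inequality $t+g(\tau x)<y$ implies $t+g(\tau x')<y+u$. In this case $\chi_\tau(x',y+u)-\chi_\tau(x,y)\ge0$. In all cases this difference is at least $-3$, by (4.3). Now (H2) gives (ii).

Finally,
$$y-\chi_\tau(x,y)=\int_{\mathbf R}\big(1\{y\le t+g_{\tau,t}(\tau x)\}-1\{y\le t\}\big)\,dt.$$
The integrand vanishes for $|y-t|>2$. Its $\nu$-integral is $W(g_{\tau,t}\circ\tau+t)-W(t)$. For fixed $\tau$ and $t$ this has expectation $U(\mathcal H)$, by Lemma 2.1(i). So (4.2) yields $V_T(\phi)=T\,U(\mathcal H)+O(1)$. ❑

**Lemma 4.3:** *Let $g\in\mathcal G$ and $0<\varepsilon\le1$. Let $\Phi$ be a height function such that $|\Phi(x,y)-y+g(x)|\le\varepsilon$ and*
$$\Phi(x',y+\varrho(x,x'))\ge\Phi(x,y)\qquad\text{for all }x,x',y.\tag{4.4}$$
*Then $\limsup_{T\to\infty}V_T(\Phi)/T\le U(\mathcal L(g,\varepsilon))$.*

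**Proof:** Put $h_t(x)=\max\{y:\Phi(x,y)\le t\}$. The maximum exists by left-continuity, and $\Phi(x,y)\le t$ holds if and only if $y\le h_t(x)$. By (4.4),
$$\Phi\big(x,h_t(x')-\varrho(x,x')\big)\le\Phi(x',h_t(x'))\le t.$$
Thus $h_t(x)\ge h_t(x')-\varrho(x,x')$ for all $x,x'$. Also $\|h_t-t-g\|\le\varepsilon$. Therefore $h_t-t\in\mathcal L(g,\varepsilon)$.

Since
$$y-\Phi(x,y)=\int_{\mathbf R}\big(1\{y\le h_t(x)\}-1\{y\le t\}\big)\,dt,$$
it follows from (4.2) and Lemma 2.1(i) that
$$V_T(\Phi)=\int_0^T\mathrm E\,[W(h_t)-W(t)]\,dt+O(1)\le T\,U(\mathcal L(g,\varepsilon))+O(1).$$
❑

**Proof of Proposition 2.2:** We mix height functions of different widths. The narrow ones receive small weights, but they create enough room in (4.4) to subtract a smoothed version of $g$.

Write $\varepsilon=a+b$ with $b=8\cdot4^{1/(s-1)}a$, so that
$$b^{1-s}=\tfrac14(8a)^{1-s}.$$
By the restriction on $\varepsilon$ we may assume that $a\ge\alpha_n$ and $b^{1-s}\ge3B$.

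*Step 1: smoothing $g$.* For $u\ge0$ let $\omega(u)=(u^s+b^s)^{1/s}-b$. Then
$$u-b\le\omega(u)\le b^{1-s}u^s,\qquad 0\le\omega'\le1.$$
In particular $\omega(4a)\le a$, and hence
$$\omega(u)\le u-2a\qquad\text{for }u\ge4a.\tag{4.5}$$
As a function of $u^s$, $\omega$ is concave and increasing and vanishes at zero. By (H1), $\omega\circ\varrho$ is therefore a metric. It follows that the function
$$\tilde g(x)=\inf_{x'}\big[g(x')+\omega(\varrho(x,x'))\big]$$
satisfies
$$|\tilde g(x)-\tilde g(x')|\le\omega(\varrho(x,x')),\qquad g-b\le\tilde g\le g.\tag{4.6}$$
The lower bound for $\tilde g$ uses $g(x')\ge g(x)-\varrho(x,x')$ and $\omega(u)\ge u-b$.

*Step 2: mixing.* Let $J\ge0$ be the largest integer with $2^{-J}a\ge\alpha_n$. For $0\le j\le J$ apply Lemma 4.1 with diameter $2^{-j}a$, and let $\phi_j$ be the height function which Lemma 4.2 assigns to the resulting class. Put $\phi_{J+1}(x,y)=y$.

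Let $q=2^{1-s}$. Define $p_j=q^j-q^{j+1}$ for $j\le J$ and $p_{J+1}=q^{J+1}$, so that $\sum_{j\ge i}p_j=q^i$ for $0\le i\le J+1$. Put
$$\Phi(x,y)=\sum_{j=0}^{J+1}p_j\,\phi_j(x,y)-\tilde g(x).$$
This is a height function, and $|\Phi(x,y)-y+g(x)|\le a+b=\varepsilon$.

*Step 3: verifying (4.4).* Let $u=\varrho(x,x')>0$ and $I_j=\phi_j(x',y+u)-\phi_j(x,y)$. By (4.6) it suffices to show that $\sum_jp_jI_j\ge\omega(u)$.

If $u\ge4a$, then every $I_j\ge u-2a$ by Lemma 4.2(i), and (4.5) applies.

If $u<4a$, choose the integer $i\ge1$ with $u/8<2^{-i}a\le u/4$. For $j\ge\min(i,J+1)$ we have $|\phi_j-y|\le u/4$, and hence $I_j\ge u/2$. These indices have total weight at least $q^i\ge(u/(8a))^{s-1}$. For the remaining indices, $I_j\ge-3Bu^s$ by Lemma 4.2(ii). Therefore
$$\sum_jp_jI_j\ge\Big(\tfrac12(8a)^{1-s}-3B\Big)u^s=(2b^{1-s}-3B)\,u^s\ge b^{1-s}u^s\ge\omega(u).$$

*Step 4: the deficit.* By Lemma 4.3,
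$$U(\mathcal L(g,\varepsilon))\ge\sum_{j=0}^{J+1}p_j\lim_{T\to\infty}V_T(\phi_j)/T.$$
For $j\le J$ the limit is at least $U(\mathcal L)-K\psi(2^{-j}a)$, by Lemmas 4.1 and 4.2(iii). For $j=J+1$ it is zero, and $U(\mathcal L)\le K\alpha_n\le K\psi(2^{-J}a)$. Consequently
$$D_\lambda(\mathcal L,g,\varepsilon)\le K\sum_{j=0}^Jq^j\,\psi(2^{-j}a).$$
This is a geometric sum with ratio $2^{(1+r)/2-s}\ne1$. It is bounded by a constant times the sum of its first and last terms. These are of order $\psi(\varepsilon)$ and $(\alpha_n/\varepsilon)^{s-1}\alpha_n$, respectively. ❑

**Proof of Proposition 2.3:** (a) Let $k\ge0$ be the smallest integer with $A2^{-k}\le\varepsilon$. By Lemma 2.1(i), all translates of $\mathcal T_{i+1}$ have the same value of $U$. For $i<k$ we have $A2^{-i}>\alpha_n$, so Lemma 2.1(iii) gives
$$U(\mathcal T_i)\le U(\mathcal T_{i+1})+K\psi(A2^{-i}).$$
Summing over $i<k$, we obtain $U(\mathcal G)\le U(\mathcal T_k)+K\psi(\varepsilon)$.

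Every $g\in\mathcal G$ lies in a translate of $\mathcal T_k$ which is contained in $\mathcal G$. This translate has diameter at most $\varepsilon$, so it is contained in $\mathcal G(g,\varepsilon)$. Hence $U(\mathcal G(g,\varepsilon))\ge U(\mathcal T_k)$.

(b) For $j\ge0$ let $\mathcal N_j$ be a $(c2^{-j}/3)$-net inside the given class, with $\log|\mathcal N_j|\le K2^{jr}$. Put $\mathcal D_0=\mathcal N_0$ and
$$\mathcal D_j=\{h-h':\ h\in\mathcal N_j,\ h'\in\mathcal N_{j-1},\ \|h-h'\|\le c2^{-j}\},\qquad j\ge1.$$
Let $\mathcal T_k$ consist of all sums $\sum_{j\ge k}w_j$ with $w_j\in\mathcal D_j$. It is compact, as a continuous image of a product of finite sets. It has diameter at most $K2^{-k}$, and $\mathcal T_k=\bigcup_{w\in\mathcal D_k}(w+\mathcal T_{k+1})$ with $\log|\mathcal D_k|\le K2^{kr}$.

Each element of $\mathcal T_0$ is within $c$ of $\mathcal N_0$, so its values lie in $[0,1]$. Telescoping along nearest net points shows that $\mathcal T_0$ contains the given class. ❑

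**Proofs of Section 3:**

**Proof of Proposition 3.1:** Choose a $1/n$-net $\Lambda_n\subset\Lambda$ with at most $Mn+1$ points, and fix $\lambda'\in\Lambda_n$. It suffices to prove (3.1) for all $\lambda\in\Lambda$ with $|\lambda-\lambda'|\le1/n$, outside an event of probability at most $K/n^2$. Write $g'=g_{\lambda'}$ and $\Gamma'=C_{g'}$. Let $\zeta=K_0(\log n/n)^{1/2}$, with $K_0$ large enough.

*Step 1: coupling.* Let $N$ be Poisson with mean $n$, independent of the observations, and put $\Xi=\sum_{i\le N}\delta_{X_i}$. We construct two point processes $\Pi$ and $\Pi'$.

- Each point of $\Xi$ in $\Gamma'$ is assigned independently to $\Pi$ with probability $\lambda'/f$, and otherwise to $\Pi'$.
- On $Q\setminus\Gamma'$, let $\Pi'$ be an independent Poisson process with intensity $n(\lambda'-f)$, and put $\Pi=\Xi+\Pi'$.
- On the rest of $S\times\mathbf R$, let $\Pi$ be an independent Poisson process with intensity $n\lambda'$.

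Then $\Pi$ is the process of Section 2 at level $\lambda'$, and $\Pi'$ is a Poisson process on $Q$ with intensity $n|f-\lambda'|$. Put $R(g)=\Pi'(C_g\,\Delta\,\Gamma')/n$. Almost surely, for all $g\in\mathcal G$,
$$\Xi(C_g)/n-\lambda'\,\mathrm{Leb}(C_g)=W(g)-R(g)+\Pi'(\Gamma')/n.$$
The left-hand side differs from $H_{n,\lambda}(C_g)$ by at most $(|N-n|+1)/n$. By (4.1) this is at most $\zeta$, except with probability $K/n^2$. Writing $\Gamma_{n,\mathbb C}(\lambda)=C_{\hat g}$, we conclude that
$$R(\hat g)-R(g)\le W(\hat g)-W(g)+2\zeta\qquad\text{for all }g\in\mathcal G.\tag{4.7}$$

Step 2 uses at most three suprema of $W$ over nonrandom classes with values in $[-1,2]$, and the variable $\Pi'\{|y-g'|\le\varepsilon\}/n$. By (4.1) with $v=3Mn$, each of them is within $\zeta$ of its mean, except with probability $K/n^2$. We assume this from now on.

*Step 2: cancellation of the spurious excess mass.* Let
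$$G=(C_{\hat g}\,\Delta\,\Gamma')\cap\{|y-g'(x)|>2\varepsilon\}.$$
We claim that
$$\Pi'(G)/n\le2\bar D+6\zeta.\tag{4.8}$$

In case (b), let $g$ maximize $W$ over $\mathcal G(g',\varepsilon)$. Then
$$W(\hat g)-W(g)\le D_{\lambda'}(\mathcal G,g',\varepsilon)+2\zeta,\qquad R(g)\le\Pi'\{|y-g'|\le\varepsilon\}/n.$$
By (4.7), $R(\hat g)\le\bar D+5\zeta$. This implies (4.8).

In case (a), let $h^\pm$ maximize $W$ over $\mathcal L(g',\varepsilon)\pm\varepsilon$. Both classes are contained in $\mathcal L$, and
$$g'-2\varepsilon\le h^-\le g'\le h^+\le g'+2\varepsilon.$$
By Lemma 2.1(i), $\sup_{\mathcal L}W-W(h^\pm)\le\bar D+2\zeta$.

Put $g=(\hat g\wedge h^+)\vee h^-$. Maxima and minima preserve the Hölder condition, and $g$ lies pointwise between $\hat g$ and $g'$. Hence $g\in\mathcal G$ and
$$R(\hat g)-R(g)=\Pi'(C_{\hat g}\,\Delta\,C_g)/n\ge\Pi'(G)/n.$$
Considering separately the sets $\{\hat g>h^+\}$ and $\{\hat g<h^-\}$, we also find
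$$W(\hat g)-W(g)=\big[W(\hat g\vee h^+)-W(h^+)\big]+\big[W(\hat g\wedge h^-)-W(h^-)\big].$$
Since $\hat g\vee h^+$ and $\hat g\wedge h^-$ belong to $\mathcal L$, the right-hand side is at most $2\bar D+4\zeta$. Now (4.8) follows from (4.7).

*Step 3: from counts to $d_F$.* Let $h_1,\dots,h_k$ be an $\varepsilon$-net inside $\mathcal G$ with $\log k\le A\varepsilon^{-r}$. Consider the nonrandom sets
$$G_i=(C_{h_i}\,\Delta\,\Gamma')\cap\{|y-g'(x)|>2\varepsilon\}\cap\{|y-h_i(x)|>\varepsilon\}.$$
A Poisson variable $Y$ satisfies $\mathrm Ee^{-Y}\le e^{-\mathrm EY/2}$, and hence $P(Y\le\mathrm EY/2-t)\le e^{-t}$. So, except with probability $n^{-2}$,
$$\int_{G_i}|f-\lambda'|\le\frac2n\big(\Pi'(G_i)+A\varepsilon^{-r}+2\log n\big)\qquad\text{for all }i.\tag{4.9}$$

Choose $i$ with $\|\hat g-h_i\|\le\varepsilon$. Then $G_i\subset G$. The set $(C_{\hat g}\,\Delta\,\Gamma')\setminus G_i$ lies in two strips of total Lebesgue measure at most $6\varepsilon$.

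Outside $\{|f-\lambda|<2\eta\}$ the sets $\Gamma(\lambda)$ and $\Gamma'$ agree almost everywhere and $|f-\lambda'|\ge\eta$, because $|\lambda-\lambda'|\le\eta$. Therefore
$$d_F(\Gamma(\lambda),C_{\hat g})\le F\{|f-\lambda|<2\eta\}+6M\varepsilon+\frac M\eta\int_{G_i}|f-\lambda'|.$$
Together with (4.8) and (4.9) this proves (3.1). ❑

**Proof of Theorem 3.2 and Theorem 3.3:** By enlarging $K$ we may assume that $n$ is large. Take $\varepsilon=\delta_n(\kappa)$ and $\eta=\varepsilon^{1/\gamma}$, so that
$$\varepsilon^{1+r+\kappa/\gamma}=1/n.$$
Then $\eta\ge1/n$, $\varepsilon\to0$ and $\varepsilon/\alpha_n\to\infty$. Since $\kappa\ge2$,
$$\varepsilon^{-r}/n\le\psi(\varepsilon)\le\varepsilon^{1+1/\gamma}.$$
Since $\varepsilon^{1-r}$ is a positive power of $n$, we also have $(\log n/n)^{1/2}\le\psi(\varepsilon)$.

In Theorem 3.2, the inequality $\kappa\ge(1+r)/s$ gives $\alpha_n^s\varepsilon^{1-s}\le\varepsilon^{1+1/\gamma}$. By Proposition 2.2, $\bar D\le K\varepsilon^{1+1/\gamma}$ in case (a) of Proposition 3.1. In Theorem 3.3 the same bound holds in case (b), by Proposition 2.3(a) and (3.2).

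In both situations, (1.1) shows that the right-hand side of (3.1) is at most
$$A_12^\gamma\varepsilon+6M\varepsilon+K\varepsilon^{1+1/\gamma}/\eta\le K\varepsilon.$$
❑

**Proof of Proposition 3.4:** Let $\varphi\ne0$ be smooth with support in $(0,1)^m$, with $|\varphi|\le1$, and odd under the reflection $x_1\mapsto1-x_1$. For an integer $k$ let $\delta=c_0k^{-\beta}$. For signs $\sigma=(\sigma_i)$, indexed by $i\in\{0,\dots,k-1\}^m$, put
$$w_\sigma(x)=\delta\sum_i\sigma_i\,\varphi(kx-i).$$
If $c_0$ is small, then $\delta\le1/6$ and $1/2+w_\sigma\in\mathcal G$. With $z=y-1/2$, define on $Q$
$$u_\sigma=w_\sigma(x)\min\Big\{1,\frac{(3\delta-|z|)_+}{2\delta}\Big\}-z,\qquad f_\sigma=1+\tfrac12\,\mathrm{sgn}(u_\sigma)\,|u_\sigma|^{1/\gamma},$$
and let $f_\sigma=0$ outside $Q$.

Reflecting $x_1$ within each cell and replacing $z$ by $-z$ changes the sign of $u_\sigma$. Hence $f_\sigma$ integrates to one. The function $u_\sigma$ vanishes at $z=w_\sigma(x)$, has slope in $[-3/2,-1/2]$ with respect to $z$, and satisfies $|u_\sigma|\le1/2$. It follows that $1/2\le f_\sigma\le3/2$ on $Q$, that $\Gamma(1)=C_{1/2+w_\sigma}$, and that (1.1) and (3.2) hold with constants depending only on $\gamma$.

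Changing one sign alters $f_\sigma$ by at most $(3\delta)^{1/\gamma}$, on a set of measure at most $6\delta k^{-m}$. The squared Hellinger distance between the two densities is thus at most $K\delta^{1+r+2/\gamma}$. We can choose $k$ so that this is at most $1/n$ and $\delta\asymp\delta_n(2)$. The Hellinger affinity of the two $n$-fold product measures is then at least $1/2$.

The same change of sign alters $\Gamma(1)$ only above the corresponding cell, by a set of Lebesgue measure $2\delta k^{-m}\int|\varphi|$. Assouad's lemma (Tsybakov (2009), Theorem 2.12) adds up the resulting two-point bounds over the $k^m$ cells. Since $f_\sigma\ge1/2$ on $Q$, the maximal risk is at least a positive multiple of $\delta$. ❑

**References:**

Berthet, P. and Einmahl, J.H.J. (2022). Cube root weak convergence of empirical estimators of a density level set. *Ann. Statist.* **50** 1423–1446.

Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* **97** 113–150.

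Bronshtein, E.M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* **17** 393–398.

Caffarelli, L.A. and de la Llave, R. (2001). Planelike minimizers in periodic media. *Comm. Pure Appl. Math.* **54** 1403–1441.

Chambolle, A. and Thouroude, G. (2009). Homogenization of interfacial energies and construction of plane-like minimizers in periodic media through a cell problem. *Netw. Heterog. Media* **4** 127–152.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* **42** 2340–2381.

Han, Q. (2021). Set structured global empirical risk minimizers are rate optimal in general dimensions. *Ann. Statist.* **49** 2642–2671.

Hartigan, J.A. (1987). Estimation of a convex density contour in two dimensions. *J. Amer. Statist. Assoc.* **82** 267–270.

Kolmogorov, A.N. and Tikhomirov, V.M. (1961). ε-entropy and ε-capacity of sets in functional spaces. *Amer. Math. Soc. Transl. (2)* **17** 277–364.

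Kur, G., Putterman, E. and Rakhlin, A. (2023). On the variance, admissibility, and stability of empirical risk minimization. *Adv. Neural Inf. Process. Syst.* **36**.

Mammen, E. and Tsybakov, A.B. (1999). Smooth discrimination analysis. *Ann. Statist.* **27** 1808–1829.

Müller, D.W. and Sawitzki, G. (1991). Excess mass estimates and tests for multimodality. *J. Amer. Statist. Assoc.* **86** 738–746.

Polonik, W. (1995). Measuring mass concentrations and estimating density contour clusters – an excess mass approach. *Ann. Statist.* **23** 855–881. (Statements are numbered as in the Heidelberg preprint.)

Rigollet, P. and Vert, R. (2009). Optimal rates for plug-in estimators of density level sets. *Bernoulli* **15** 1154–1178.

Tsybakov, A.B. (1997). On nonparametric estimation of density level sets. *Ann. Statist.* **25** 948–969.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

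Wu, L. (2000). A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probab. Theory Related Fields* **118** 427–438.
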